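# TERMINAL LINEAR PROGRAMMING UNDER AN ENERGY BOUND: STRONG CONVERGENCE AND RATES OF THE EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a linear control system with controls in a ball of $L_2$ and a linear programming problem at the final time. Assuming that a saddle point exists, Antipin and Khoroshilova proved that a subsequence of the extragradient controls converges weakly. We prove that, for all problem data and every constant step below a sharp threshold, the whole sequence of controls converges in norm. If a saddle point exists, the convergence is geometric from every starting point. If the problem is feasible but has no saddle point, the error is asymptotic to an explicit nonzero multiple of $k^{-1/3}$. If the problem is infeasible, the controls converge to a solution of its least-squares correction, either in one of these two regimes or with error $O(1/k)$.

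**Key words:** Linear programming, Optimal control, Extragradient method, Strong convergence, Rate of convergence, Improper problems.

## Introduction

A linear programming model need not be consistent, and a consistent convex model need not have Lagrange multipliers. Such improper problems and their correction were studied by Eremin and his school [1]. They arise naturally when a linear program is posed on the attainability set of a control system. It is not known in advance whether the available energy suffices to reach the terminal polyhedron, and if it only just suffices, multipliers may fail to exist.

Antipin and Khoroshilova [2] applied Korpelevich's extragradient method [3] to this dynamic problem. Their theorem assumes a saddle point and gives a subsequence that converges weakly in controls and strongly in the other variables, with no rate. The approach was later extended to other boundary conditions and to phase constraints [4, 5], and there is also a regularized variant [6].

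When a saddle point exists, the general theory of the method gives weak convergence of the whole sequence [7] and an $O(k^{-1/2})$ bound for the residual [8]. Tseng [9] proved a geometric rate under an error bound, which holds for polyhedral problems. On curved sets, geometric convergence of the related optimistic gradient method can fail even for bilinear problems [10]. Recent geometric rates for splitting methods in conic programming rely on conditions such as strict complementarity [11–13]. In [11] this condition is imposed on the limit of the iterates, while in [14] a modified method selects a limit that satisfies it.

For problems without solutions, the linear drift of iterates goes back to Pazy [15]. It was analyzed in detail for the primal-dual hybrid gradient method in linear programming in [16]. Convergence to a corrected problem has been studied for augmented Lagrangian and Douglas–Rachford methods [17–19]. We know of no result that covers the method of [2] for arbitrary data.

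In this paper we keep the problem and the method of [2], including the $L_2$-ball of controls. We remove the saddle-point hypothesis, enlarge the range of steps, and prove norm convergence of the whole control sequence with a rate (Theorem 1). When a saddle point exists, norm convergence by itself is simple, because the iterates stay in a finite-dimensional subspace. The substance in that case is the geometric rate, which holds although the error bound can fail. In the two remaining regimes we compute the limit of the rescaled error.

## 1. Problem statement

Let $H=L_2^r[t_0,t_1]$ and $R>0$. The problem is

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0, \tag{1.1}$$

$$\langle\varphi_1,x(t_1)\rangle\to\min,\qquad A_1x(t_1)\le a_1, \tag{1.2}$$

$$u\in U=\{u\in H:\ \|u\|\le R\}. \tag{1.3}$$

The matrices $D(t)$ and $B(t)$, of sizes $n\times n$ and $n\times r$, are continuous in $t$. The $m\times n$ matrix $A_1$ and the vectors $\varphi_1,a_1,x_0$ are arbitrary. Neither controllability nor feasibility is assumed.

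Let $\Phi(t,\tau)$ be the transition matrix of (1.1), and put

$$Wu=\int_{t_0}^{t_1}\Phi(t_1,t)B(t)u(t)\,dt,\quad G=A_1W,\quad c=W^*\varphi_1,\quad b=a_1-A_1\Phi(t_1,t_0)x_0 .$$

Up to a constant in the objective, (1.1)–(1.3) becomes

$$\langle c,u\rangle\to\min,\qquad Gu\le b,\qquad u\in U. \tag{1.4}$$

We write $L=\|G\|$. Thus $L^2$ is the largest eigenvalue of the $m\times m$ matrix $A_1WW^*A_1^T$.

## 2. Lagrangian and saddle points

The Lagrangian of (1.4) is $\langle c,u\rangle+\langle p,Gu-b\rangle$, defined on $U\times\mathbb R^m_+$. Put

$$g(p)=c+G^*p .$$

If $\psi$ solves $\dot\psi+D^T\psi=0$, $\psi(t_1)=\varphi_1+A_1^Tp$, then $g(p)=B^T\psi$.

Let $\pi_X$ denote the projection onto a closed convex set $X$, and let $N_X$ denote its normal cone. A pair $(u,p)\in U\times\mathbb R^m_+$ is a saddle point exactly when

$$Gu\le b,\qquad \langle p,b-Gu\rangle=0,\qquad -g(p)\in N_U(u). \tag{2.1}$$

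This is the system (5.3)–(5.6) of [2] with the trajectories eliminated. The cone $N_U(u)$ is $\{0\}$ if $\|u\|<R$ and $\mathbb R_+u$ if $\|u\|=R$.

We use Hoffman's lemma [20] in the following form. *If a finite system of continuous linear equations and inequalities in a Hilbert space is consistent, then the distance from any point to its solution set is at most a fixed constant times the largest violation at that point.* This follows from the Euclidean case by restriction to the span of the normals.

We also use standard convex analysis [21]: Farkas' lemma, Moreau's decomposition, and the fact that a set of saddle points is the product of its primal and dual parts. The letter $C$ denotes positive constants that may change from line to line.

## 3. Corrected problem

Let $v$ be the element of least norm in the closed convex set $GU-b+\mathbb R^m_+$. It is the smallest change of $a_1$ that makes the problem feasible, so $v=0$ exactly for feasible problems. Put

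$$\tilde b=b+v,\qquad Q=\{u\in H:\ Gu\le\tilde b\},\qquad \kappa=\|G^*v\|/R .$$

The *corrected problem* is (1.4) with $\tilde b$ in place of $b$. Its feasible set $Q\cap U$ is nonempty and weakly compact, so it has a solution. Exactly one of the following cases occurs.

- **Case A:** $G^*v=0$, and the corrected problem has a saddle point.
- **Case B:** $G^*v=0$, and the corrected problem has no saddle point.
- **Case C:** $G^*v\ne0$.

The hypothesis of [2] is case A with $v=0$.

**Lemma 1.** *Every $u\in Q\cap U$ satisfies*

$$v=(Gu-b)_+,\qquad \langle v,\tilde b-Gu\rangle=0,\qquad -G^*v\in N_U(u). \tag{3.1}$$

*In cases B and C, the set $Q\cap U$ is a single point $u^*$, with $\|u^*\|=R$ and $G^*v=-\kappa u^*$.*

P r o o f. For every $u\in U$ the vector $(Gu-b)_+$ lies in $GU-b+\mathbb R^m_+$. If also $u\in Q$, its norm is at most $|v|$, so it equals $v$. This gives the first two relations. It also shows that $u$ minimizes $\frac12|(Gu-b)_+|^2$ over $U$, and the third relation is the optimality condition for this minimum.

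In case C, the third relation forces $u=-G^*v/\kappa$.

If $Q$ meets the interior of $U$, then a solution $u$ of the corrected problem satisfies $-c\in N_Q(u)+N_U(u)$, and Farkas' lemma produces a saddle point. Hence in case B the convex set $Q\cap U$ lies on the sphere, so it is a single point. ∎

By this proof, case C occurs exactly when a larger radius $R$ would reduce the least violation of the constraints. Define

$$I=\{i:\ v_i>0\},\qquad Y=\{q\in\mathbb R^m:\ q_i\ge0\text{ for }i\notin I\}.$$

The dual cone of $Y$ is $Y^*=\{\sigma\ge0:\ \sigma_i=0\text{ for }i\in I\}$.

In cases A and B, let $S$ be the set of saddle points of the corrected Lagrangian on $U\times Y$. It consists of the pairs $(u,q)\in U\times Y$ with

$$\tilde b-Gu\in Y^*,\qquad \langle q,\tilde b-Gu\rangle=0,\qquad -g(q)\in N_U(u). \tag{3.2}$$

Since $G^*v=0$, the equality $\langle v,\tilde b-Gu\rangle=0$ holds for all $u\in H$. Therefore $Q=\{u:\tilde b-Gu\in Y^*\}$, and every saddle point of the corrected problem belongs to $S$. Conversely, if $(u,q)\in S$, then $(u,q+\tau v)$ is a saddle point of the corrected problem for large $\tau$. So $S$ is nonempty in case A and empty in case B.

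In cases B and C, let $\mathcal A=\{i:(Gu^*)_i=\tilde b_i\}$. By (3.1), $I\subset\mathcal A$. Define

$$Y_0=\{q\in Y:\ q_i=0\text{ for }i\notin\mathcal A\},\qquad h(q)=g(q)-R^{-2}\langle g(q),u^*\rangle u^*,$$

$$\mathcal K=\{w\in H:\ \langle u^*,w\rangle=0,\ (Gw)_i\le0\text{ for }i\in\mathcal A\},\qquad d=\pi_{\mathcal K}(-c). \tag{3.3}$$

Thus $h(q)$ is the component of $g(q)$ orthogonal to $u^*$. In particular, $h(q+\tau v)=h(q)$ for all $\tau$.

**Lemma 2.** *In cases B and C the following statements hold.*

1. *The set $\{y\in Y_0:\ G^*y=-u^*\}$ is nonempty.*
2. *The function $\|h\|$ attains its minimum over $Y_0$, and its set of minimizers is $Y_d=\{q\in Y_0:\ h(q)=-d\}$. Also, $\langle c,d\rangle=-\|d\|^2$.*
3. *The corrected problem has a saddle point if and only if $d=0$.*

P r o o f. Put $Y_+=Y_0\cap\mathbb R^m_+$. The point $u^*$ has the least norm in $Q$, so $-u^*\in N_Q(u^*)=G^*Y_+$. This proves statement 1, with a vector $y\in Y_+$.

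By Farkas' lemma, the polar cone of $\mathcal K$ is $\mathcal K^\circ=\mathbb Ru^*+G^*Y_+$. Since $Y_0=Y_++\mathbb Rv$ and $G^*v=-\kappa u^*$, it also equals $\mathbb Ru^*+G^*Y_0$. Hence $h(Y_0)$ is the set of elements of $c+\mathcal K^\circ$ orthogonal to $u^*$. By Moreau's decomposition, the element of least norm in $c+\mathcal K^\circ$ is $-d$, and $\langle c+d,d\rangle=0$. Since $d\perp u^*$, statement 2 follows.

Finally, $d=0$ means that $g(p)\in\mathbb Ru^*$ for some $p\in Y_+$. Adding a large multiple of $y$ to $p$ gives $-g(p)\in\mathbb R_+u^*$, so that $(u^*,p)$ is a saddle point. The converse is immediate. ∎

We denote by $\mu$ the element of least norm in the set from statement 1. Note that $\mu\neq0$.

## 4. Saddle-point method

Fix $u^0\in U$, $p^0\in\mathbb R^m_+$, and a step $\alpha>0$ with $\alpha L<1$. Let $x^k,\bar x^k$ be the trajectories of (1.1) for the controls $u^k,\bar u^k$. Let $\psi^k,\bar\psi^k$ be the conjugate trajectories of Section 2 for the multipliers $p^k,\bar p^k$. The method (6.5)–(6.12) of [2] consists of

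1) the predictive half-step

$$\bar p^k=\big(p^k+\alpha(A_1x^k(t_1)-a_1)\big)_+,\qquad \bar u^k=\pi_U(u^k-\alpha B^T\psi^k); \tag{4.1}$$

2) the basic half-step

$$p^{k+1}=\big(p^k+\alpha(A_1\bar x^k(t_1)-a_1)\big)_+,\qquad u^{k+1}=\pi_U(u^k-\alpha B^T\bar\psi^k). \tag{4.2}$$

Here $A_1x^k(t_1)-a_1=Gu^k-b$ and $B^T\psi^k=g(p^k)$, and likewise for the barred variables. The method does not use $v$.

Dividing $u,p,c,b$ by $R$ turns the process into the same process for the unit ball. The vectors $v,u^*,d,\mu$ are then divided by $R$, while $G$, $\kappa$ and $\|d\|/|\mu|$ are unchanged. **In all remaining lemmas and proofs we therefore take $R=1$.** For $\|u'\|=1$ and $u\in U$ we then have

$$\langle u',u'-u\rangle\ge\tfrac12\|u-u'\|^2,\quad\text{with equality if }\|u\|=1. \tag{4.3}$$

Since $U$ is bounded and projections are nonexpansive,

$$|\bar p^k-p^k|+|p^{k+1}-p^k|\le C,\qquad |\bar p^k-p^{k+1}|\le\|u^k-\bar u^k\|. \tag{4.4}$$

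Projection onto $U$ multiplies a vector by a scalar. Hence all controls $u^k,\bar u^k$ lie in the finite-dimensional space

$$H_0=\mathbb Ru^0+\mathbb Rc+G^*\mathbb R^m .$$

Put $F(u,p)=(g(p),\tilde b-Gu)$. This map is $L$-Lipschitz, and $\langle F(z)-F(w),z-w\rangle=0$ for all $z,w$. The next lemma is Korpelevich's inequality [3] with a shifted base point.

**Lemma 3.** *Let $Z\subset H\times\mathbb R^m$ be closed and convex. For arbitrary $z,z'$ put $\bar z=\pi_Z(z'-\alpha F(z))$ and $z^+=\pi_Z(z'-\alpha F(\bar z))$. Then for all $w\in Z$,*

$$\begin{aligned}\|z^+-w\|^2\le{}&\|z'-w\|^2-(1-\alpha^2L^2)\|z'-\bar z\|^2\\&-2\alpha\langle F(w),\bar z-w\rangle+2\alpha\langle F(z)-F(z'),z^+-\bar z\rangle .\end{aligned} \tag{4.5}$$

P r o o f. Add the projection inequalities

$$\langle z'-\alpha F(\bar z)-z^+,w-z^+\rangle\le0,\qquad \langle z'-\alpha F(z)-\bar z,z^+-\bar z\rangle\le0 .$$

Expanding the squares gives

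$$\begin{aligned}\|z^+-w\|^2\le{}&\|z'-w\|^2-\|z'-\bar z\|^2-\|z^+-\bar z\|^2\\&+2\alpha\langle F(z)-F(\bar z),z^+-\bar z\rangle-2\alpha\langle F(\bar z),\bar z-w\rangle .\end{aligned}$$

In the last term $F(\bar z)$ can be replaced by $F(w)$. It remains to use

$$2\alpha\langle F(z')-F(\bar z),z^+-\bar z\rangle\le\alpha^2L^2\|z'-\bar z\|^2+\|z^+-\bar z\|^2 .\qquad ∎$$

We now remove the drift from the multipliers by setting

$$q^k=p^k-k\alpha v,\qquad \bar q^k=\bar p^k-(k+1)\alpha v .$$

**Lemma 4.** *We have $q^k\in Y$ and $q^k=O(\sqrt k)$. For all large $k$,*

$$\bar q^k=\pi_Y\big(q^k+\alpha(Gu^k-\tilde b)\big),\qquad q^{k+1}=\pi_Y\big(q^k+\alpha(G\bar u^k-\tilde b)\big). \tag{4.6}$$

P r o o f. For $i\notin I$ we have $q_i^k=p_i^k\ge0$, so $q^k\in Y$.

Fix $u'\in Q\cap U$. Apply Lemma 3 with

$$Z=U\times\mathbb R^m_+,\quad z=(u^k,p^k),\quad z'=z+(0,\alpha v),\quad w=(u',(k+1)\alpha v).$$

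Then $\bar z$ and $z^+$ are the points (4.1) and (4.2). By (3.1),

$$\langle F(w),\bar z-w\rangle\ge\langle c,\bar u^k-u'\rangle\ge-2\|c\|.$$

Also $F(z)-F(z')=(-\alpha G^*v,0)$, so the last term of (4.5) is bounded. Hence $\|u^k-u'\|^2+|q^k|^2$ grows by at most a constant at each step, and $q^k=O(\sqrt k)$.

It follows that $p_i^k\to\infty$ for $i\in I$. In these coordinates the positive parts in (4.1) and (4.2) eventually have no effect, which gives (4.6). ∎

Let $T$ be the map $z\mapsto z^+$ of Lemma 3 with $z'=z$ and $Z=U\times Y$. In cases A and B we have $g(p^k)=g(q^k)$ and $g(\bar p^k)=g(\bar q^k)$. Therefore, in these cases,

$$z^k:=(u^k,q^k)\quad\text{satisfies}\quad z^{k+1}=Tz^k\quad\text{for all large }k, \tag{4.7}$$

with intermediate points $\bar z^k=(\bar u^k,\bar q^k)$.

## 5. Auxiliary estimates

**1. Estimates near a saddle point.** Assume case A. For $w=(u_w,q_w)\in S$, relations (3.2), (4.3) and (4.5) give

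$$\|Tz-w\|^2\le\|z-w\|^2-(1-\alpha^2L^2)\|z-\bar z\|^2-\alpha\|g(q_w)\|\,\|\bar u-u_w\|^2, \tag{5.1}$$

where $\bar z=(\bar u,\bar q)$ is the intermediate point. Write $S=S_U\times P$. For any $\hat u\in S_U$,

$$P=\{q\in Y:\ \langle q,\tilde b-G\hat u\rangle=0,\ -g(q)\in N_U(\hat u)\}, \tag{5.2}$$

so $P$ is a polyhedron. We call a point $\hat z=(\hat u,\hat q)\in S$

- *interior* if $\|\hat u\|<1$, in which case $g(\hat q)=0$;
- *regular* if $g(\hat q)\ne0$, in which case $S_U=\{\hat u\}$;
- *degenerate* if $\|\hat u\|=1$ and $g(\hat q)=0$.

To each $\hat z$ we attach a model problem. If $\hat z$ is degenerate, we replace the ball by the tangent half-space $\hat U=\{u:\langle\hat u,u\rangle\le1\}$. Otherwise we put $\hat U=U$. Let $\hat S$ and $\hat T$ be the saddle set and the extragradient map for $\hat U\times Y$. Since $N_{\hat U}(\hat u)=N_U(\hat u)$, we have $\hat z\in\hat S$ and $\hat S=\hat S_U\times P$, with the same dual factor $P$.

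**Lemma 5.** *Fix $\hat z\in S$, and let $\bar z=(\bar u,\bar q)=\pi_{\hat U\times Y}(z-\alpha F(z))$. On every bounded set of points $z$,*

$$\operatorname{dist}(z,\hat S)\le C\varepsilon,\qquad\text{where }\ \varepsilon=\|z-\bar z\|+\|g(\hat q)\|\,\|\bar u-\hat u\|. \tag{5.3}$$

*Moreover, there are $\theta\in(0,1)$ and $C_0\ge0$ such that, for $z$ near $\hat z$,*

$$\operatorname{dist}(Tz,\hat S)\le\theta\operatorname{dist}(z,\hat S)+C_0\|z-\hat z\|^2. \tag{5.4}$$

*If $\hat z$ is not degenerate, one can take $C_0=0$.*

P r o o f. Put $\xi=(\xi_u,\xi_q)=(z-\bar z)/\alpha+F(\bar z)-F(z)$, so that $\xi=O(\varepsilon)$. The vector $\xi-F(\bar z)$ is normal to $\hat U\times Y$ at $\bar z$. This means that

$$\nu:=\xi_u-g(\bar q)\in N_{\hat U}(\bar u),\qquad \sigma:=\tilde b-G\bar u-\xi_q\in Y^*,\qquad\langle\sigma,\bar q\rangle=0 .$$

Consequently,

$$\langle\xi,\bar z-\hat z\rangle=\langle g(\hat q),\bar u-\hat u\rangle+\langle\tilde b-G\hat u,\bar q\rangle+\langle\nu,\bar u-\hat u\rangle+\langle\sigma,\hat q\rangle .$$

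The four terms on the right are nonnegative, and the left side is $O(\varepsilon)$. So each of them is $O(\varepsilon)$.

*Dual distance.* In each of the three situations, $\operatorname{dist}(\nu,N_U(\hat u))=O(\varepsilon)$:

- If $\hat z$ is interior, then $(1-\|\hat u\|)\|\nu\|\le\langle\nu,\bar u-\hat u\rangle$.
- If $\hat z$ is regular, then $\nu=\|\nu\|\bar u$, where $\|\nu\|$ is bounded and $\bar u-\hat u=O(\varepsilon)$.
- If $\hat z$ is degenerate, then $\nu\in\mathbb R_+\hat u$.

Thus $\bar q$ violates the conditions (5.2) by $O(\varepsilon)$. They form a finite linear system, because $g$ takes values in a finite-dimensional space. Hoffman's lemma gives $\operatorname{dist}(\bar q,P)=O(\varepsilon)$.

*Primal distance.* If $\hat z$ is regular, then $\|\bar u-\hat u\|=O(\varepsilon)$ by the definition of $\varepsilon$. Otherwise $g(\hat q)=0$, and

$$\hat S_U=\hat U\cap\hat Q,\qquad \hat Q=\{u\in Q:\ \langle\hat q,\tilde b-Gu\rangle=0\}. \tag{5.5}$$

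Since $\tilde b-G\bar u=\sigma+O(\varepsilon)$ and $\langle\sigma,\hat q\rangle=O(\varepsilon)$, the point $\bar u\in\hat U$ violates the constraints of $\hat Q$ by $O(\varepsilon)$.

If $\hat z$ is degenerate, Hoffman's lemma applies directly to $\hat U\cap\hat Q$. If $\hat z$ is interior, it gives $u'\in\hat Q$ with $\eta:=\|u'-\bar u\|=O(\varepsilon)$. The point $u'+\tau(\hat u-u')$, with $\tau=\eta/(\eta+1-\|\hat u\|)$, then lies in $U\cap\hat Q$ and within $O(\varepsilon)$ of $\bar u$. This proves (5.3).

*Contraction.* Here we follow Tseng [9]. For $z$ near $\hat z$, the point $w=\pi_{\hat S}z$ is also near $\hat z$. If $\hat z$ is regular, apply (5.1), noting that $u_w=\hat u$ and $\|g(q_w)\|\ge\frac12\|g(\hat q)\|$. Otherwise apply (4.5) to $\hat U\times Y$ with $z'=z$. In both situations,

$$\operatorname{dist}^2(\hat Tz,\hat S)\le\operatorname{dist}^2(z,\hat S)-\varepsilon^2/C .$$

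Together with (5.3), this gives $\operatorname{dist}(\hat Tz,\hat S)\le\theta\operatorname{dist}(z,\hat S)$. If $\hat z$ is not degenerate, then $T=\hat T$ and the proof is complete.

Let $\hat z$ be degenerate. For $u$ near $\hat u$,

$$\pi_Uu=u-(\|u\|-1)_+\frac{u}{\|u\|},\qquad \pi_{\hat U}u=u-\langle\hat u,u-\hat u\rangle_+\,\hat u .$$

These two points differ by $O(\|u-\hat u\|^2)$. The predicted multiplier $\bar q$ is the same for $T$ and $\hat T$. Since $g(\hat q)=0$, both $u-\alpha g(q)$ and $u-\alpha g(\bar q)$ lie within $O(\|z-\hat z\|)$ of $\hat u$, where $z=(u,q)$. Hence the predicted controls, the new controls and the new multipliers of the two maps differ by $O(\|z-\hat z\|^2)$. This proves (5.4). ∎

**2. Estimates for unbounded multipliers.** Assume case B or C, and put

$$\Lambda_k=\|g(p^k)\|,\qquad e_k=\bar u^k-u^* .$$

**Lemma 6.** *Suppose that $\Lambda_k\to\infty$ and $u^k\to u^*$. Then, for all large $k$,*

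$$\|\bar u^k\|=1,\qquad q^{k+1}=\pi_{Y_0}(q^k+\alpha Ge_k). \tag{5.6}$$

*Moreover,*

$$\frac{g(p^k)}{\Lambda_k}\to-u^*,\qquad h(p^k)\to-d,\qquad \Lambda_ke_k\to d,\qquad \Lambda_k(u^k-u^*)\to d . \tag{5.7}$$

P r o o f. Let $(y_k,w_k)$ stand for either $(p^k,\bar u^k)$ or $(\bar p^k,u^{k+1})$. By (4.4), $\|u^k-\alpha g(y_k)\|=\alpha\Lambda_k+O(1)$. So for large $k$,

$$w_k=\frac{u^k-\alpha g(y_k)}{\|u^k-\alpha g(y_k)\|}=-\frac{g(p^k)}{\Lambda_k}+O(\Lambda_k^{-1}).$$

Since $u^{k+1}\to u^*$, we obtain the first limit in (5.7), and also $\bar u^k\to u^*$.

The component of $w_k-u^*$ orthogonal to $u^*$ equals $(o(1)-\alpha h(y_k))/(\alpha\Lambda_k+O(1))$. By (4.3), its component along $u^*$ is $-\frac12\|w_k-u^*\|^2$, which is of smaller order. Therefore

$$\Lambda_k(w_k-u^*)=-h(y_k)+o\big(1+\|h(y_k)\|\big). \tag{5.8}$$

For $i\notin\mathcal A$, the number $(G\bar u^k-\tilde b)_i$ tends to a negative limit. By (4.6), $q_i^k=0$ for all large $k$. For $i\in\mathcal A$ we have $(G\bar u^k-\tilde b)_i=(Ge_k)_i$. This proves (5.6).

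Put $h_k=h(q^k)=h(p^k)$, $s_k=\alpha/\Lambda_k$ and $\delta_k=\operatorname{dist}(q^k,Y_d)$. Let $y$ be the point of $Y_d$ nearest to $q^k$. Then $h_k+d$ is the component of $G^*(q^k-y)$ orthogonal to $u^*$, so $\|h_k+d\|\le L\delta_k$. For large $k$ we have $q^k\in Y_0$, and Hoffman's lemma gives $\delta_k\le C\|h_k+d\|$. Once $s_kL^2\le1$, it follows that

$$|q^k-y-s_kG(h_k+d)|^2\le\delta_k^2-(2s_k-s_k^2L^2)\|h_k+d\|^2\le(1-s_k/C)\delta_k^2 .$$

By Lemma 2, $y$ minimizes $\frac12\|h\|^2$ over $Y_0$. The gradient at $y$ is $-Gd$, so $y=\pi_{Y_0}(y+s_kGd)$. Compare this with (5.6), in which $\alpha Ge_k=-s_kGh_k+s_k\,o(1+\delta_k)$ by (5.8). We obtain, for some $a>0$ and all large $k$,

$$\delta_{k+1}\le(1-as_k)\delta_k+o(s_k).$$

Thus for every $\eta>0$ we eventually have $\delta_{k+1}-\eta\le(1-as_k)(\delta_k-\eta)$. Since $\Lambda_k=O(k)$ by (4.4), the series $\sum s_k$ diverges. Hence $\delta_k\to0$ and $h_k\to-d$.

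By (4.4), $\bar p^k-p^{k+1}\to0$, so $h(\bar p^k)\to-d$ as well. The last two limits in (5.7) follow from (5.8) and $\Lambda_{k+1}/\Lambda_k\to1$. ∎

## 6. Proof of method convergence

**Theorem 1.** *Consider problem (1.1)–(1.3) with arbitrary data. Let the process (4.1), (4.2) start from any $u^0\in U$, $p^0\in\mathbb R^m_+$, with a step $\alpha>0$ such that $\alpha\|G\|<1$.*

*Then the whole sequence $u^k$ converges in the norm of $L_2^r[t_0,t_1]$ to a solution $u^*$ of the corrected problem. If the original problem is feasible, $u^*$ is an optimal control for it. Also $p^k/k\to\alpha v$, and the trajectory $x^*$ of $u^*$ satisfies $\max_t|x^k(t)-x^*(t)|\le C\|u^k-u^*\|$. The rates are as follows.*

**(A)** *In case A there are $q^*\in Y$, $C>0$ and $\rho\in(0,1)$, depending on the data, the step and the starting point, such that*

$$\|u^k-u^*\|+|p^k-k\alpha v-q^*|\le C\rho^k .$$

*In particular, suppose that the original problem has a saddle point. Then $(u^*,q^*)$ is a saddle point, and with its conjugate trajectory $\psi^*$,*

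$$\|u^k-u^*\|+|p^k-q^*|+\max_t|x^k(t)-x^*(t)|+\max_t|\psi^k(t)-\psi^*(t)|\le C\rho^k .$$

**(B)** *In case B, which includes every feasible problem without a saddle point, $d\neq0$ and*

$$k^{1/3}(u^k-u^*)\to\frac d\gamma,\qquad \frac{p^k-k\alpha v}{k^{1/3}}\to\gamma\mu,\qquad\text{where }\ \gamma=\Big(\frac{3\alpha\|d\|^2}{2|\mu|^2}\Big)^{1/3}.$$

**(C)** *In case C,*

$$k\,(u^k-u^*)\to\frac{d}{\alpha\kappa}.$$

*This limit is zero exactly when the corrected problem has a saddle point.*

*If $u^0$ is essentially bounded, all assertions about controls also hold in the norm of $L_\infty^r[t_0,t_1]$.*

The step condition in [2] is $\alpha<1/(\sqrt2K)$, with a constant $K$ obtained from Gronwall's lemma. Estimate (6.31) of that paper shows that $\|G\|\le K$. So the range of steps in Theorem 1 is at least $\sqrt2$ times as long.

P r o o f. Points 1–3 treat case A, points 4–6 treat case B, and point 7 treats case C. In cases A and B we discard finitely many terms of the sequence $z^k=(u^k,q^k)$, so that (4.7) holds for all $k$. This does not affect the assertions about $u^k$ and $q^k$.

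**1. Convergence in case A.** By (5.1), $\|z^k-w\|$ is nonincreasing for every $w\in S$, and $z^k-\bar z^k\to0$. The sequence is bounded in the finite-dimensional space $H_0\times\mathbb R^m$, so it has a cluster point $z^*=(u^*,q^*)$. This point satisfies $z^*=\pi_{U\times Y}(z^*-\alpha F(z^*))$, that is, $z^*\in S$. By monotonicity,

$$r_k:=\|z^k-z^*\|\to0,\qquad\|z^*-w\|\le\|z^k-w\|\quad\text{for all }w\in S. \tag{6.1}$$

The triangle inequality now gives

$$r_k\le2\operatorname{dist}(z^k,S). \tag{6.2}$$

Apply Lemma 5 with $\hat z=z^*$, and put $\delta_k=\operatorname{dist}(z^k,\hat S)$. For large $k$,

$$\delta_{k+1}\le\theta\delta_k+C_0r_k^2. \tag{6.3}$$

If $z^*$ is not degenerate, then $\hat S=S$ and $C_0=0$, so (6.2) and (6.3) give a geometric rate. In points 2 and 3 we assume that $z^*$ is degenerate.

**2. A second saddle point.** We show that $S$ contains a point $z^\circ=(u^\circ,q^\circ)$ that is not degenerate. The argument is of the type used for exact perturbations of linear programs [22].

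Suppose that $S$ has no interior point in the sense of Section 5. Since $g(q^*)=0$, we have $S_U=U\cap\hat Q$, with $\hat Q$ as in (5.5). So $u^*$ has the least norm in the polyhedron $\hat Q$. By Farkas' lemma there are $y\in Y$ and $\tau\in\mathbb R$ with

$$u^*+G^*(y-\tau q^*)=0,\qquad\langle y,\tilde b-Gu^*\rangle=0 .$$

For small $\eta>0$, the vector $q^\circ=(1-\eta\tau)q^*+\eta y$ lies in $Y$. It is orthogonal to $\tilde b-Gu^*$ and satisfies $g(q^\circ)=-\eta u^*$. Hence $(u^*,q^\circ)$ is a regular point of $S$, which proves the claim.

Fix a point $z^\circ\in S$ that is not degenerate, and put $w=(u^*,q^\circ)\in S$. If $g(q^\circ)\ne0$, then $u^\circ=u^*$. The model problem at $z^\circ$ is the problem itself, and (5.3) holds on bounded sets. So (5.3) at $z^\circ$, together with (5.1) and (6.2), gives

$$r_k^2\le C\big(\|z^k-w\|^2-\|z^{k+1}-w\|^2\big).$$

Summing from $k$ to infinity, we get

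$$J_k:=\sum_{i\ge k}r_i^2\le C\big(r_k^2+2\langle q^k-q^*,q^*-q^\circ\rangle\big)\le C\big(r_k^2+|q^k-q^*|\big). \tag{6.4}$$

**3. The geometric rate at a degenerate limit.** Fejér monotone sequences approach their limits along normal directions [23]. We need a second-order form of this fact, which holds because $P$ is a polyhedron.

Near $q^*$, the polyhedron $P$ coincides with a translated cone. So there is $\eta>0$ such that $q^*+\eta e\in P$ for every unit vector $e=(y-q^*)/|y-q^*|$ with $y\in P\setminus\{q^*\}$. Taking $w=(u^*,q^*+\eta e)$ in (6.1), we find

$$\langle q^k-q^*,e\rangle\le\frac{r_k^2}{2\eta}.$$

Let $y=\pi_Pq^k$. The dual factor of $\hat S$ is $P$, so $|q^k-y|\le\delta_k$. If $y\neq q^*$, then

$$|y-q^*|=\langle y-q^k,e\rangle+\langle q^k-q^*,e\rangle\le\delta_k+\frac{r_k^2}{2\eta}.$$

Whether or not $y=q^*$, it follows that $|q^k-q^*|\le2\delta_k+r_k^2/(2\eta)$. Substituting this into (6.4) gives

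$$J_k\le C(\delta_k+r_k^2). \tag{6.5}$$

Put $E_k=\delta_k+(C_0+1)J_k$. From (6.3) and $J_{k+1}=J_k-r_k^2$ we get, for large $k$,

$$E_{k+1}\le E_k-(1-\theta)(\delta_k+r_k^2).$$

By (6.5), $E_k\le C(\delta_k+r_k^2)$. Hence $E_k$ decreases geometrically. Since $r_k^2\le E_k$, the first estimate in (A) follows.

If the original problem has a saddle point, then $v=0$ and $Y=\mathbb R^m_+$. The trajectories $x$ and $\psi$ are continuous affine functions of $u$ and $p$, with values in the space of continuous functions. This gives the second estimate in (A).

**4. A Lyapunov function in case B.** For $q\in Y$ put

$$\beta(q)=\langle q,\tilde b-Gu^*\rangle\ge0,\qquad \omega(q)=-g(q)/\|g(q)\|,$$

with $\omega(q)=u^*$ if $g(q)=0$. The gap between the optimal value and the dual objective is the convex function

$$\Psi(q)=\beta(q)+\|g(q)\|+\langle g(q),u^*\rangle=\beta(q)+\tfrac12\|g(q)\|\,\|\omega(q)-u^*\|^2 . \tag{6.6}$$

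It is positive on $Y$, because $\Psi(q)=0$ would give $(u^*,q)\in S$. The set $\{(g(q),\beta(q)):q\in Y\}$ is a finite-dimensional polyhedron, and so it is closed. By compactness,

$$\inf\{\Psi(q):\ q\in Y,\ \|g(q)\|\le\Lambda\}>0\qquad\text{for every }\Lambda<\infty. \tag{6.7}$$

Define

$$V_k=\Psi(q^k)+\|u^k-\omega(q^k)\|^2 .$$

We first show that $\inf_kV_k=0$. Take an integer $M\ge1$, and put $\lambda=M^{1/3}$ and $w=(u^*,\lambda\mu)\in U\times Y$. By (4.3),

$$\langle F(w),\bar z^i-w\rangle=\langle c-\lambda u^*,e_i\rangle+\beta(\bar q^i)\ge\frac\lambda4\|e_i\|^2-\frac{\|c\|^2}{\lambda}+\beta(\bar q^i).$$

Write $\Delta_i=\|z^i-\bar z^i\|$. Summing (4.5) with $z'=z$ gives, with $C$ independent of $M$,

$$\max_{i\le M}|q^i|^2+\sum_{i<M}\big(\Delta_i^2+\lambda\|e_i\|^2+\beta(\bar q^i)\big)\le C\Big(\lambda^2+\frac M\lambda\Big)\le CM^{2/3}.$$

So there is an index $i=i(M)<M$ with

$$\Lambda_i\le C\lambda,\qquad \Delta_i^2+\lambda\|e_i\|^2+\beta(\bar q^i)\le CM^{-1/3}. \tag{6.8}$$

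By (4.3) and the projection inequality for $\bar u^i$,

$$\Lambda_i\|\bar u^i-\omega(q^i)\|^2\le2\langle g(q^i),\bar u^i-\omega(q^i)\rangle\le\frac2\alpha\langle u^i-\bar u^i,\bar u^i-\omega(q^i)\rangle\le\frac{4\Delta_i}\alpha . \tag{6.9}$$

From (6.6), (6.8) and (6.9),

$$\Psi(q^i)\le\beta(\bar q^i)+\Lambda_i\|e_i\|^2+C\Delta_i\to0\qquad\text{as }M\to\infty .$$

Then $\Lambda_{i(M)}\to\infty$ by (6.7). Using (6.9) again, together with $\Delta_i\to0$, we get $u^i-\omega(q^i)\to0$. Hence $V_{i(M)}\to0$.

**5. Monotonicity of $V_k$.** We show that there is $\Lambda^*$ such that $\Lambda_k\ge\Lambda^*$ implies $V_{k+1}\le V_k$. Omit the index $k$, mark the next iterate by $+$, and put

$$s=q^+-q,\qquad\varepsilon=\|u-\omega(q)\|,\qquad\varepsilon^+=\|u^+-\omega(q^+)\| .$$

On the set of vectors of norm at least $a\ge1$, the map $\pi_U$ equals $a^{-1}\pi_{aU}$. It is therefore $a^{-1}$-Lipschitz on that set. For large $\Lambda$ we have

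$$\omega(q)=\pi_U(-\alpha g(q))=\pi_U(\omega(q)-\alpha g(q)),$$

and likewise for $q^+$. By (4.4), the arguments of these projections, and of those defining $\bar u$ and $u^+$, all have norm at least $\alpha\Lambda/2\ge1$ when $\Lambda$ is large. Hence

$$\|\bar u-\omega(q)\|\le\frac{2\varepsilon}{\alpha\Lambda},\qquad\|\omega(q^+)-\omega(q)\|\le\frac{2L|s|}\Lambda,\qquad|\bar q-q^+|\le\|u-\bar u\|\le2\varepsilon,$$

$$\varepsilon^+\le\frac2{\alpha\Lambda}\big(\|u-\omega(q^+)\|+\alpha L|\bar q-q^+|\big)\le\frac{C(\varepsilon+|s|)}\Lambda .$$

The gradient of $\Psi$ at $q^+$ is $\tilde b-G\omega(q^+)$. The projection formula (4.6) gives $\langle G\bar u-\tilde b,s\rangle\ge|s|^2/\alpha$. So, by convexity,

$$\Psi(q^+)-\Psi(q)\le\langle\tilde b-G\bar u,s\rangle+\langle G(\bar u-\omega(q^+)),s\rangle\le-\frac{|s|^2}\alpha+\frac{C(\varepsilon+|s|)|s|}\Lambda .$$

Combining these estimates, we obtain

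$$V^+-V\le-\frac{|s|^2}\alpha-\varepsilon^2+\frac{C(\varepsilon+|s|)^2}\Lambda .$$

The right side is nonpositive for all $\Lambda\ge\Lambda^*$, if $\Lambda^*$ is large enough.

By (6.7) there is $\eta>0$ such that $V_k<\eta$ implies $\Lambda_k\ge\Lambda^*$. Once $V_k$ is below $\eta$, it therefore never increases again. Point 4 now gives $V_k\to0$. By (6.7) and (6.6), $\Lambda_k\to\infty$ and $u^k\to u^*$. Thus Lemma 6 applies.

**6. The growth of $\Lambda_k$ in case B.** By Lemma 2, $d\ne0$. Put $\ell_k=\frac\alpha2\sum_{i<k}\|e_i\|^2$. By (5.7),

$$\ell_{k+1}-\ell_k\sim\frac{\alpha\|d\|^2}{2\Lambda_k^2}. \tag{6.10}$$

We bound $\langle\mu,q^k\rangle$ from below and $|q^k|$ from above.

Since $\mu$ belongs to the cone $Y_0$, we have $\langle\mu,\pi_{Y_0}y\rangle\ge\langle\mu,y\rangle$ for every $y$. For large $k$, (4.3) gives $\langle\mu,Ge_k\rangle=-\langle u^*,e_k\rangle=\frac12\|e_k\|^2$. So (5.6) yields

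$$\langle\mu,q^k\rangle\ge\ell_k-C. \tag{6.11}$$

Next, split $g(q^k)$ into its components along and orthogonal to $u^*$:

$$\langle q^k,Ge_k\rangle=-\tfrac12\langle g(q^k),u^*\rangle\|e_k\|^2+\langle h(q^k),e_k\rangle-\langle c,e_k\rangle .$$

By (5.7) and Lemma 2, the three terms multiplied by $\Lambda_k$ tend to $\frac12\|d\|^2$, $-\|d\|^2$ and $\|d\|^2$. Hence (5.6) and (6.10) give

$$|q^{k+1}|^2-|q^k|^2\le2\alpha\langle q^k,Ge_k\rangle+\alpha^2|Ge_k|^2=(2+o(1))\Lambda_k(\ell_{k+1}-\ell_k).$$

Every cluster point $y$ of $q^k/\Lambda_k$ lies in $Y_0$ and satisfies $G^*y=-u^*$. By the definition of $\mu$, it follows that $\liminf|q^k|/\Lambda_k\ge|\mu|$. Therefore

$$|q^{k+1}|-|q^k|\le\frac{|q^{k+1}|^2-|q^k|^2}{2|q^k|}\le\Big(\frac1{|\mu|}+o(1)\Big)(\ell_{k+1}-\ell_k).$$

Since $|q^k|\to\infty$, this forces $\ell_k\to\infty$ and $\limsup|q^k|/\ell_k\le1/|\mu|$. Together with (6.11), it gives

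$$\Big|\frac{q^k}{\ell_k}-\frac\mu{|\mu|^2}\Big|^2=\frac{|q^k|^2}{\ell_k^2}-\frac{2\langle\mu,q^k\rangle}{|\mu|^2\ell_k}+\frac1{|\mu|^2}\to0 .$$

As $\|G^*\mu\|=1$, we conclude that $\Lambda_k\sim\ell_k/|\mu|^2$ and $q^k/\Lambda_k\to\mu$. Now (6.10) gives

$$\ell_{k+1}^3-\ell_k^3\to\tfrac32\alpha\|d\|^2|\mu|^4 .$$

Hence $\Lambda_k\sim\gamma k^{1/3}$. Assertion (B) follows from this, from $q^k/\Lambda_k\to\mu$, and from (5.7).

**7. Case C.** By Lemmas 1 and 4 and by (4.4), both $g(p^k)$ and $g(\bar p^k)$ equal $-k\alpha\kappa u^*+O(\sqrt k)$, with $\kappa>0$. So $\Lambda_k\sim k\alpha\kappa$, and

$$u^{k+1}=\pi_U(u^k-\alpha g(\bar p^k))\to u^*.$$

Lemma 6 gives the limit in (C), and Lemma 2 shows when it vanishes.

**8. The remaining assertions.** In case A, the control $u^*$ is the primal part of a saddle point of the corrected problem. In cases B and C it is the only feasible point of that problem. So it is optimal in all cases.

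The limit $p^k/k\to\alpha v$ follows from Lemma 4, and the bound for $x^k-x^*$ follows from the linearity of (1.1).

If $u^0$ is essentially bounded, then $H_0$ consists of essentially bounded functions, because $c$ and $G^*p$ are continuous. This finite-dimensional space contains the controls and the limits above, and all norms on it are equivalent. The theorem is proved. ∎

## 7. Examples

In all three examples, $\dot x=u$ on $[0,1]$, $x(0)=0$, $R=1$ and $\|G\|=1$.

**1. All three regimes occur.** Let $n=r=2$. Minimize $x_2(1)$ subject to $x_1(1)\ge a$, where the subscripts denote coordinates.

For $a<1$, the set $Q$ meets the interior of $U$, and convergence is geometric. For $a\ge1$ we have $v=a-1$, $u^*\equiv(1,0)$ and $d\equiv(0,-1)$. Theorem 1 gives

$$\|u^k-u^*\|\sim\Big(\frac2{3\alpha k}\Big)^{1/3}\quad(a=1),\qquad\|u^k-u^*\|\sim\frac1{\alpha(a-1)k}\quad(a>1).$$

**2. The error bound can fail in case A.** Let $n=r=1$. Minimize $-x(1)$ subject to $x(1)\le1$. Then $g(p)\equiv p-1$, and the saddle points are the pairs $u^*\equiv1$, $p\in[0,1]$.

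Let $e(t)$ have unit norm and zero mean. For small $\vartheta>0$, take

$$u^0=\cos\vartheta+e\sin\vartheta,\qquad p^0=1.$$

The residual $\|z^0-\bar z^0\|$ equals $\alpha(1-\cos\vartheta)$, whereas $\operatorname{dist}(z^0,S)=2\sin(\vartheta/2)$. So the error bound used in [9] fails, although Slater's condition holds.

This example also shows that the constants in (A) must depend on the starting point. By (5.1), all iterates stay within distance $\vartheta$ of $(u^*,1)$, so $|\bar p^k-1|\le2\vartheta$. Each projection onto $U$ therefore divides $\langle u^k,e\rangle$ by at most $1+2\vartheta$, and

$$\|u^k-u^*\|\ge(1+2\vartheta)^{-k}\sin\vartheta .$$

The choice $\vartheta=1/k$ shows that the worst error at step $k$ over these starting points is at least of order $1/k$. Nevertheless, each of the sequences converges geometrically.

**3. The step bound is sharp.** The classical rotation example for the extragradient method is a problem of the form (1.1)–(1.3). Let $n=r=1$, and minimize $-x(1)$ subject to $x(1)\le0$. Take $\alpha=1$, $u^0\equiv\frac12$ and $p^0=1$.

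The projections never act, and one step sends $(u,p-1)$ to $(1-p,u)$. The iterates have period four. So the condition $\alpha\|G\|<1$ cannot be replaced by $\alpha\|G\|\le1$.

## 8. Conclusion

For a terminal linear program with controls in a ball of $L_2$, the extragradient method of [2] with $\alpha\|G\|<1$ converges strongly in controls for all data. Its limit solves the problem, or its least-squares correction when the problem is infeasible. Under the hypothesis of [2], all components converge geometrically. In the two other regimes the control error, multiplied by $k^{1/3}$ or by $k$, has an explicit limit.

The constants in the geometric estimate are not explicit, and in case C with $d=0$ the theorem gives only the rate $o(1/k)$. The proofs use the geometry of the ball and do not cover pointwise control constraints.

## REFERENCES

1. **Eremin I.I., Mazurov Vl.D., Astafiev N.N.** Improper Problems of Linear and Convex Programming. Moscow: Nauka, 1983. (in Russian)
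2. **Antipin A.S., Khoroshilova E.V.** Linear programming and dynamics // Ural Math. J. 2015. Vol. 1, no. 1. P. 3–19.
3. **Korpelevich G.M.** The extragradient method for finding saddle points and other problems // Ekonomika i Mat. Metody. 1976. Vol. 12. P. 747–756. (in Russian)
4. **Antipin A.S., Artem'eva L.A., Vasil'ev F.P.** Extragradient method for solving an optimal control problem with implicitly specified boundary conditions // Comput. Math. Math. Phys. 2017. Vol. 57, no. 1. P. 64–70.
5. **Antipin A.S., Khoroshilova E.V.** Dynamics, phase constraints, and linear programming // Zh. Vychisl. Mat. Mat. Fiz. 2020. Vol. 60, no. 2. P. 177–196. (in Russian)
6. **Vasiliev F.P., Khoroshilova E.V., Antipin A.S.** Regularized extragradient method for finding a saddle point in an optimal control problem // Proc. Steklov Inst. Math. 2011. Vol. 275, Suppl. 1. P. 186–196.
7. **Nadezhkina N., Takahashi W.** Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings // J. Optim. Theory Appl. 2006. Vol. 128. P. 191–201.
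8. **Cai Y., Oikonomou A., Zheng W.** Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.
9. **Tseng P.** On linear convergence of iterative methods for the variational inequality problem // J. Comput. Appl. Math. 1995. Vol. 60. P. 237–252.
10. **Wei C.-Y., Lee C.-W., Zhang M., Luo H.** Linear last-iterate convergence in constrained saddle-point optimization // ICLR 2021. arXiv:2006.09517.
11. **Kang S., Jiang X., Yang H.** Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity // Math. Program. 2026. arXiv:2503.20142.
12. **Ding L., Lu H., Yang J.** On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
13. **Li H., Huang Y., Liu H., Ge D., Ye Y.** GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity. arXiv:2608.09159.
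14. **Ding L., Yang J.** A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638.
15. **Pazy A.** Asymptotic behavior of contractions in Hilbert space // Israel J. Math. 1971. Vol. 9. P. 235–240.
16. **Applegate D., Díaz M., Lu H., Lubin M.** Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming // SIAM J. Optim. 2024. Vol. 34. P. 459–484.
17. **Chiche A., Gilbert J.Ch.** How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem // J. Convex Anal. 2016. Vol. 23. P. 425–459.
18. **Bauschke H.H., Moursi W.M.** On the behavior of the Douglas–Rachford algorithm for minimizing a convex function subject to a linear constraint // SIAM J. Optim. 2020. Vol. 30. P. 2559–2576.
19. **Andrews R., Carpentier J., Taylor A.** Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. Preprint, 2025.
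20. **Hoffman A.J.** On approximate solutions of systems of linear inequalities // J. Res. Nat. Bur. Standards. 1952. Vol. 49. P. 263–265.
21. **Bauschke H.H., Combettes P.L.** Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Cham: Springer, 2017.
22. **Mangasarian O.L., Meyer R.R.** Nonlinear perturbation of linear programs // SIAM J. Control Optim. 1979. Vol. 17. P. 745–752.
23. **Bauschke H.H., Krishan Lal M., Wang X.** Directional asymptotics of Fejér monotone sequences // Optim. Lett. 2023. Vol. 17. P. 531–544.
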